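# Coverage Is Not Enough: The Black-Box Cost of Tilting a Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilting a pretrained Schrödinger bridge $P$ means replacing its target $p_1$ by $p_1^r\propto p_1e^r$ while keeping its source. For ordinary reward alignment, sampling is cheap whenever the pretrained model covers the desired one. We show that this fails for bridges. There are Brownian bridges between finitely supported laws in $\mathbb R^d$ for which the reward is $O(d^{-2})$, the tilted bridge has likelihood ratio at most $2$ outside a negligible event, and exact Tilted Schrödinger Bridge Matching converges in polynomially many stages. Yet in the worst case over these instances, every accurate black-box sampler needs $2^{\Omega(d)}$ model calls or $2^{\Omega(d)}$ bits of trained parameters. We then identify the quantity that governs the cost. Suppose the likelihood ratio is at most $C$ up to a small tail and its logarithm has second moment at most $V$. A training-free sampler reaches squared Hellinger error $\eta$ with $\exp(\tilde O(\sqrt{CV/\eta}))$ calls, where the hidden logarithm involves the size of the potentials but not the dimension. For small $\eta$, $V\gtrsim\eta$ and polynomially large potentials, this exponent is optimal up to logarithmic factors.

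## 1 Introduction

A Schrödinger bridge (SB) is the process closest to a reference diffusion among those with prescribed initial and terminal laws (Léonard, 2014). Once a bridge has been trained to translate one domain into another, it is natural to adapt it to a reward. Kholkin, Burnaev and Korotin (2026) formalized this as the *tilted SB problem*, which asks for the bridge from the same source $p_0$ to $p_1^r\propto p_1e^r$.

For a memoryless diffusion it is enough to tilt the output law of each input separately. For a bridge this gives the wrong terminal marginal (Domingo-Enrich et al., 2025). Tilted Schrödinger Bridge Matching (TSBM) removes the bias by alternating two training problems, and its exact iterates converge (Kholkin et al., 2026).

That result does not say what removing the bias must cost. It leaves open whether a better inference-time method could replace the alternation, at least when the reward is weak and the pretrained bridge already proposes the right outputs with constant probability. We answer this question in the black-box model. Our contributions are:

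1. **Theory.** We prove that tilting can be exponentially hard although the likelihood ratio is essentially at most $2$ and the potentials are polynomially bounded (§3, Theorem 1). The hard instances have a Brownian reference and finitely supported marginals. The bound holds for samplers that combine inference-time computation with unrestricted training of a subexponential number of bits.
2. **Method.** We give a training-free, gradient-free sampler for tilted bridges whose likelihood ratio and log-potentials are square integrable (§4, Theorem 3). Its number of calls does not depend on the dimension, and it needs no mixing assumption. In the parameter range of Theorem 2, the logarithm of its cost is optimal up to logarithmic factors.

**Notation.** We write $\pi$ and $\pi^r$ for the laws of $(X_0,X_1)$ under the pretrained bridge $P$ and the tilted bridge $P^r$. The squared Hellinger distance is $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, and $\operatorname{osc}f=\sup f-\inf f$. The letters $c$ and $K$ denote small and large positive universal constants.

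## 2 Background

**Schrödinger bridges.** For the standard Brownian reference, the endpoint law of the SB is the coupling of $p_0$ and $p_1$ of the form $e^{-|x-y|^2/2}\alpha(dx)\beta(dy)$. The endpoints are joined by Brownian bridges. This description also defines the SB for finitely supported marginals.

**Tilted bridges.** The tilted bridge differs from the pretrained one by endpoint factors (Kholkin et al., 2026, Propositions 1 and 2):

$$q:=\frac{dP^r}{dP}=e^{a^*(X_0)+b^*(X_1)},\qquad \mathbb E_P[q\mid X_0]=1,\qquad \mathbb E_P[q\mid X_1]=\frac{e^{r(X_1)}}{Z},\tag{1}$$

where $Z=\mathbb E_{p_1}e^r$. In particular, $P$ and $P^r$ agree given the endpoints, so we may work with endpoint laws. The exact stages $P^{(k)}$ of TSBM are the Sinkhorn iterates for (1), started at $P$.

**Coverage.** The conditional tilt $\pi(dy\mid x)e^{r(y)}/Z(x)$ can be sampled exactly by rejection, with at most $e^{\operatorname{osc}r}$ proposals on average. More generally, if a likelihood ratio is known and essentially bounded by $C$, then about $C$ proposals suffice (Block and Polyanskiy, 2023). The number $C$ is called the coverage. For a bridge, $q$ is given only implicitly by (1).

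## 3 The Cost of Tilting a Schrödinger Bridge

We define the model in §3.1 and state the lower bounds in §3.2. Proofs are in Appendix A.

### 3.1 Black-box tilting

> **Definition 1 (Sampler).** A sampler receives $x\sim p_0$, makes adaptive calls, and outputs a point $y$. A call draws a pair from $\pi$, draws from $\pi(\cdot\mid X_0=x')$ or $\pi(\cdot\mid X_1=y')$ at a chosen point of the support, or evaluates $r$. We write $Q$ for the law of $(x,y)$ and $Q_1$ for the law of $y$. The error of the sampler is $H^2(Q,\pi^r)$.

**Assumption 1 (Parameters $C\ge2$, $V\ge\eta$, $\tau\ge1$, $0<\eta\le\frac12$).** The factorization (1) holds, and

$$\mathbb E_P(q-C)_+^2\le \frac{C\eta}{100},\qquad \mathbb E_P(\log q)^2\le V,\qquad \mathbb E_{p_0}(a^*)^2+\mathbb E_{p_1}(b^*)^2\le\tau V .$$

We put
$$\Lambda=CV/\eta .$$

The first condition is coverage up to a small tail, and it holds for some $C$ whenever $q\in L^2(P)$. The left side of the second is the log-variance divergence of Nüsken and Richter (2021) plus $\mathrm{KL}(P\|P^r)^2$.

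The parameter $\tau$ measures memory. If $\pi$ has maximal correlation $\rho<1$ and the potentials are square integrable, then giving them equal means shows that $\tau=1/(1-\rho)$ works. We do not assume that $\rho<1$.

### 3.2 Lower bounds

Our lower bounds allow more than Definition 1, so that they also apply to guidance and to finetuning.

> **Definition 2 (Assisted sampler).** An assisted sampler of size $N$ makes at most $N$ calls and has three further resources.
>
> 1. It knows the forward drift of $P$ exactly.
> 2. A call may evaluate $\nabla r$, or a backward denoiser $\hat x_0(z,t)$ supplied with the instance. The denoiser satisfies $\mathbb E_P|\hat x_0(X_t,t)-\mathbb E_P[X_0\mid X_t]|^2\le e^{-d}$ for all $t\in(0,1]$.
> 3. It receives $N$ bits of advice. These may depend arbitrarily on the instance, but not on the input $x$.

The denoiser provides the backward drift and the pretrained corrector. The advice can hold the weights of networks trained by any method, with unlimited data and computation.

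**Theorem 1 (Coverage two is exponentially hard).** *For infinitely many $d$ there is a finite family of instances in $\mathbb R^d$, with standard Brownian reference, smooth reward, and marginals finitely supported in $[-d^2,d^2]^d$, with the following properties.*

*(i) Every instance satisfies*
$$\|r\|_\infty\le Kd^{-2},\qquad P^r(q>2)\le e^{-d},\qquad \mathrm{KL}(P^r\|P)\le1,\qquad \mathrm{KL}(P\|P^r)\le 1 .$$

*(ii) On every instance, $\operatorname{osc}b^*\le Kd^2$ and the exact TSBM stages satisfy $\mathrm{KL}(P^r\|P^{(k)})\le Kd^4/k$.*

*(iii) For every assisted sampler of size at most $2^{cd}$ there is an instance on which $H^2(Q,\pi^r)\ge c$ and, in addition,*
$$\mathrm{TV}(Q_1,p_1^r)\ge\tfrac1{32}\mathrm{TV}(p_1,p_1^r)\qquad\text{or}\qquad \mathrm{KL}(Q\|\pi)\ge d .$$

The last statement rules out even a rough solution. The sampler either leaves a constant fraction of the marginal error in place, or pays relative entropy at least $d$ where the optimum pays at most $1$.

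**Theorem 2 (General lower bound).** *Let $C\ge2$, $\eta\le c$, $V\ge K\eta$ and $\tau\ge\Lambda/\eta$. There is a finite family of Brownian instances with finitely supported marginals, all satisfying Assumption 1, such that every assisted sampler of size at most*
$$c\exp\!\big(c\sqrt\Lambda/\log C\big)$$
*has error greater than $\eta$ on one of them. The dimension and the radius of the supports are polynomial in $\Lambda$ and $\log(1/\eta)$.*

For $C=2$ the construction is as follows. Targets are the vertices of a random graph, sources are its edges, and the pretrained bridge sends an edge to a random endpoint. Each vertex has a hidden level in $\{1,\dots,L\}$, and the reward slightly favours the upper half of the levels.

Most edges join equal or adjacent levels. To shift the marginal, the tilted bridge must push mass upward through every level, so a sampler must tell which endpoint of its input is higher.

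A fraction of order $1/L$ of the edges join two independent levels. They carry too little mass to help with the transport, but they erase information about the level. A walk meets one after moving about $\sqrt L$ levels. It therefore crosses $\Omega(L)$ levels without meeting one only with probability $e^{-\Omega(\sqrt L)}$. We show that adaptivity and advice do not improve on this.

## 4 Round-Trip Sampling

Unrolling TSBM by nested simulation costs exponentially in the number of stages, and that number grows with the memory of the bridge. Our sampler handles the linear part of (1) by long forward and backward walks, which need no nesting. It uses nesting only for the nonlinear part.

Let $\mathcal S$ be the disjoint union of the source and target spaces, with the measure $p_0+p_1$. A function $z\in L^2(\mathcal S)$ is a pair of potentials, and we put $(Az)(x,y)=z(x)+z(y)$. Let $T$ be the Markov operator that runs the pretrained bridge forward from a source point and backward from a target point. Let $\omega$ equal $1$ on the source space and $e^r/Z$ on the target space. Then $A^*A=I+T$, and (1) says that $A^*q=\omega$.

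Let $F(g)=e^g$ for $g\le\log C$, and continue it by $F'(g)=C(1+g-\log C)$ for $g>\log C$. We use the objective and the preconditioner

$$\Psi(z)=\mathbb E_\pi F(Az)-\langle\omega,z\rangle,\qquad M=A^*A+I/\tau .$$

If $\Pr(J=i)=\tau^{-1}(1+1/\tau)^{-i-1}$ for $i\ge0$, then $\mathbb EJ=\tau$, and the Neumann series gives

$$M^{-1}=\tau\,\mathbb E\big[(-1)^JT^J\big].\tag2$$

Starting from $z_0=v_0=0$, with $\theta_j=2/(j+2)$, we run the accelerated gradient method of Nesterov (1983):

$$u_j=(1-\theta_j)z_j+\theta_jv_j,\qquad v_{j+1}=v_j-\frac{j+1}{2C}G_j,\qquad z_{j+1}=(1-\theta_j)z_j+\theta_jv_{j+1}.\tag3$$

Here $G_j$ approximates the preconditioned gradient $M^{-1}(A^*F'(Au_j)-\omega)$. Each of $u_j$ and $z_j$ is a known linear combination of $G_0,\dots,G_{j-1}$. It can therefore be estimated at a single point by recursion.

> **Algorithm 1 (Round-Trip Sampling).** Put $\varepsilon=\eta/200$, $k=\lceil2\sqrt{CV/\varepsilon}\rceil$ and $n=\lceil400\tau^2C^4k^8/\varepsilon^3\rceil$. Estimate $Z$ by the mean $\hat Z$ of $e^r$ over $n$ draws from $p_1$. Define $\hat\omega$ as $\omega$ with $\hat Z$ in place of $Z$. Every invocation below uses fresh randomness.
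>
> **Eval**$(z,s)$, for an iterate $z=\sum_ic_iG_i$: return $\sum_ic_i\,\mathbf{Grad}(i,s)$.
>
> **Grad**$(j,s)$: return the average of $n$ independent repetitions of these two steps.
> 1. Draw $J$. From $s$, take $J$ steps of $T$ to reach $s'$, and one more step to reach $s''$.
> 2. Compute $\tau(-1)^J\big[F'\big(\mathbf{Eval}(u_j,s')+\mathbf{Eval}(u_j,s'')\big)-\hat\omega(s')\big]$.
>
> **Sample**$(x)$: make up to $\lceil4C\log(1/\varepsilon)\rceil$ trials. In each, draw $y\sim\pi(\cdot\mid x)$ and accept it with probability
> $$\min\big\{1,\ C^{-1}\exp\big(\mathbf{Eval}(z_k,x)+\mathbf{Eval}(z_k,y)\big)\big\}.$$
> Return the first accepted point, or the last proposal if none is accepted.

**Theorem 3 (Training-free tilting).** *Under Assumption 1, for any reference process and in any dimension, Algorithm 1 stopped at a fixed call budget has error at most $\eta$ and makes at most*
$$(\tau\Lambda/\eta)^{K\sqrt\Lambda}$$
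*calls of the kind in Definition 1.*

**Corollary 1.** *In the parameter range of Theorem 2, let $N^*$ be the least number of calls with which one sampler achieves error $\eta$ on all instances satisfying Assumption 1. Then*
$$\frac{c\sqrt\Lambda}{\log C}-K\ \le\ \log N^*\ \le\ K\sqrt\Lambda\,\log\frac{\tau\Lambda}{\eta}.$$

For fixed $C$, $V$ and $\eta$, the cost is thus polynomial in the memory $\tau$. For fixed $V$ and $\eta$ in the range of Theorem 2, it can be as large as $\exp(\Omega(\sqrt C/\log C))$, although $\mathrm{KL}(P^r\|P)\le\log\mathbb E_Pq^2\le\log 4C$. Tilting a bridge can therefore be *doubly* exponential in the relative entropy. Importance sampling with known weights is singly exponential (Chatterjee and Diaconis, 2018).

**Example.** Let $p_0=p_1=\mathcal N(0,I_d)$, let the bridge have endpoint correlation $\rho$, and let $r(y)=\langle\theta,y\rangle$ with $|\theta|^2=1-\rho^2$. Then $\log q\sim\mathcal N(-\frac12,1)$ under $P$, so $C$ and $V$ do not depend on $\rho$ or $d$. TSBM has $\mathrm{KL}(P^r\|P^{(k)})=\rho^{4k}/2$ and needs order $1/(1-\rho)$ stages. The recursion depth of Algorithm 1 stays bounded as $\rho\to1$.

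## 5 Related Work

**Reward steering of bridges.** Kholkin et al. (2026) prove convergence of exact TSBM, without a rate, and compare it with inference-time methods that target the conditional tilt. BridgeTwist (Li, Qu and Liu, 2026) is training-free, but it targets the path law proportional to $e^{r(X_1)}P$, which also reweights the source. Debouchage et al. (2026) move an entropic coupling to new marginals through infinitesimal tilts.

**Complexity of alignment.** Coverage controls the cost of rejection sampling and of per-prompt alignment (Block and Polyanskiy, 2023; Huang et al., 2025). Moitra, Risteski and Rohatgi (2026) prove that tilting a diffusion model by certain large quadratic rewards is intractable. In Theorem 1 the reward tends to zero, and both $p_1^r$ and the conditional tilt are easy to sample. The difficulty comes from imposing both marginals on one coupling.

**Matrix scaling.** Accelerated scaling methods (Allen-Zhu et al., 2017; Chen and Xu, 2026) count passes over the whole kernel. Our instances use the correspondence between matrix scaling and Luce choice models (Qu et al., 2023).

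**Local computation of matchings.** This is the closest work in technique. Behnezhad, Roghani and Rubinstein (2023) prove a $\Delta^{\Omega(1/\epsilon)}$ query bound for approximate maximum matching in graphs of degree $\Delta$. They hide the useful edges among many others in a layered graph, and add "delusive" vertices that erase the layer. Our random jumps and our reduction to a tree process are modelled on these ideas. With coverage two the useful edges cannot be rare, so our bound comes instead from the competition between diffusion and resetting. This is what produces the square root.

Cohen and Roghani (2026) match the bound of Behnezhad et al. on bipartite graphs by recursively sampling the iterates of an optimizer. Algorithm 1 follows the same general plan, as does sparse sampling in planning (Kearns, Mansour and Ng, 2002). Its preconditioner uses the von Neumann–Ulam estimator (Forsythe and Leibler, 1950), and its error analysis follows Schmidt, Le Roux and Bach (2011).

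## 6 Discussion

**Potential impact.** The bias of conditional tilting cannot in general be removed by a better particle or guidance scheme at polynomial cost. Weak rewards, good coverage and fast convergence of exact TSBM do not change this, even when all three hold. Beyond the regime of small $CV/\eta$, an efficiency guarantee must use further structure, such as a learnable class of potentials.

**Limitations and future work.** The lower bounds are worst-case and black-box. The hard source is an exponentially large random object, and we do not treat white-box access to a small backward network. The hard marginals are atomic, so the cost for Gaussian or log-concave pretrained marginals is not settled here. Theorem 3 assumes exact simulation of the pretrained bridge and known parameters, and its constants are far too large for practice. The two sides of Corollary 1 differ by logarithmic factors.

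## References

- Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. *FOCS*, 2017.
- A. Amit, N. Linial. Random graph coverings I. *Combinatorica*, 2002.
- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- L. Chen, Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- E. Cohen, M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.
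- A. Debouchage, X. Wang, Z. Ren, F. Buet-Golfouse. Generative transfer for entropic optimal transport with unknown costs. arXiv:2605.11944, 2026.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint matching. *ICLR*, 2025.
- P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.
- A. Huang et al. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*, 2025.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- S. Kholkin, E. Burnaev, A. Korotin. Tilted Schrödinger Bridge Matching. arXiv:2609.34642, 2026.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
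- M. Li, Q. Qu, J. S. Liu. BridgeTwist: twisting Schrödinger bridges for training-free conditional sampling. arXiv:2610.18658, 2026.
- A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- N. Nüsken, L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks. *Partial Differ. Equ. Appl.*, 2021.
- Z. Qu, A. Galichon, W. Gao, J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.
- M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

## Appendix A. Proofs

### A.1 The hard instances

**Parameters.** Fix an even $m\ge2$ and powers of two $L\ge8$ and $w\le\frac12$. Put

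$$\delta=\frac w{2L},\qquad \kappa=\frac{w}{128\max(L,m)},\qquad \lambda=\sqrt{\frac{m\kappa}{32w}},\qquad B=L\log 2m,$$
$$\varepsilon_0=\frac w{2048},\qquad N=\lfloor2^{-14}e^{\lambda L/4}\rfloor,\qquad t_*=\frac{N+2}{\varepsilon_0}.$$

Let $\Delta$ be the least multiple of $2mL^2\kappa^{-1}\binom m{m/2}$ that is at least $4(N+1)^2/\varepsilon_0$. Put $M_*=3m\Delta(N+1)t_*$. In A.1–A.4, $n$ denotes the least power of two that is at least $4M_*^2/\varepsilon_0$. Put $d_0=\log_2(nL)$ and $d=md_0$. Then

$$\log_2(N+1)\le d_0\le K\big(m+\log(N+1)+\log(L/w)\big).\tag4$$

Finally, take any scale $S$ with $S^2\ge K(d+B)$. For $K$ large, the bounded products of $m,L,\Delta,2^{d},1/w$ and $e^B$ that occur below are at most $e^{S^2/100}$. We use this without further comment.

**Patterns.** Define a law $\Gamma$ on $[L]^m$. Give all $m$ positions a common uniform level $I$, and then do one of the following.

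- *Flat*, with probability $1-w-\kappa$: change nothing.
- *Step*, with probability $w$: move one uniform position to level $I\pm1$, with a uniform sign, clipped to $[L]$.
- *Jump*, with probability $\kappa$: move a uniform set of $m/2$ positions to an independent uniform level.

The law $\Gamma$ is exchangeable. In the last two cases the old and new levels form an exchangeable pair. Hence each position has a uniform level. Moreover, given that position $j$ has level $\ell$, the pattern is obtained from $(\ell,\dots,\ell)$ by a random *instruction* whose law does not depend on $\ell$. The instruction is flat, a step or a jump with the probabilities above.

- A step draws a uniform position $J$ and a uniform sign. If $J\ne j$, it moves $J$ to the clipped level $\ell\pm1$. If $J=j$, it moves all other positions there.
- A jump draws a uniform $m/2$-subset $U$ of $[m]\setminus\{j\}$ and moves it to a uniform level $I'$.

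**The hypergraph.** The base hypergraph has vertex set $[m]\times[L]$. It contains $L\Delta\Gamma(e)$ copies of the edge $\{(j,e_j):j\in[m]\}$ for each pattern $e$. Every base vertex has degree $\Delta$.

Take a random $n$-lift (Amit and Linial, 2002). For every base edge $e$, counted with multiplicity, and every position $j$, draw an independent uniform permutation $\sigma_{e,j}$ of $[n]$. For $i\in[n]$, the lifted edge $(e,i)$ has the *members* $(j,e_j,\sigma_{e,j}(i))$, $j\in[m]$. For each $j$, give the vertices $(j,\ell,i)$ *names* by an independent uniform bijection $[L]\times[n]\to\{\pm S\}^{d_0}$.

The lift is connected with probability at least $\frac12$. Indeed, the base is connected, and three parallel flat edges give two independent uniform permutations of one fibre. These have a common nonempty proper invariant set with probability at most $\sum_{i=1}^{n/2}\binom ni^{-1}\le3/n$. The hard family consists of the connected outcomes.

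**The bridge.** Split $\mathbb R^d$ into $m$ blocks. Represent a vertex in position $j$ by the point with its name in block $j$ and zeros elsewhere. Let $p_1$ be uniform on the set $\mathcal Y$ of these points. Represent an edge by the sum of its members, and let $p_0$ be the law of a uniform edge. Write $y\in x$ if $y$ is a member of $x$.

Let $\pi(\cdot\mid x)$ choose a uniform member of $x$ and flip each sign of its name independently with probability $\vartheta=(1+e^{2S^2})^{-1}$. Then $\pi(y\mid x)$ is a constant multiple of $e^{-|x-y|^2/2}$. Since the hypergraph is regular, the second marginal is $p_1$. So $\pi$ is the Brownian SB coupling. Its forward drift is $\nabla_z\log\sum_{y\in\mathcal Y}e^{-|z-y|^2/(2(1-t))}$, which is the same for all instances.

Put $e^r=1-\delta$ at levels at most $L/2$, and $e^r=1+\delta$ at the other levels. Then $Z=1$ and $\mathrm{TV}(p_1,p_1^r)=\delta/2$. Extend $r$ to $\mathbb R^d$ using a fixed smooth bump supported in the unit ball around each point of $\mathcal Y$.

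A *star query* at $y\in\mathcal Y$ returns $r(y)$ and the sorted list of the $\Delta$ source points of the edges containing $y$. An *edge query* returns a draw from $p_0$.

**Lemma 1.** *There is a denoiser as in Definition 2 for which every call can be simulated exactly with at most one query.*

*Proof.* Forward draws need no query, and a draw from $\pi$ needs one edge query. To draw $X_0$ given $X_1=y$, flip the signs of $y$ with probability $\vartheta$ and take a uniform element of the star of the result. The values $r(z)$ and $\nabla r(z)$ are determined by the star query at the point $y(z)\in\mathcal Y$ nearest to $z$.

Define $\hat x_0(z,t)=\mathbb E_P[X_0\mid X_t=z,\ y(z)\in X_0]$. It is determined by the star of $y(z)$, because the law of $X_t$ given $X_0$ is known.

Write $X_t=(1-t)X_0+tX_1+\text{noise}$. Suppose that no sign was flipped and that all noise coordinates are smaller than $S/4$ in absolute value. The point $y(X_t)$ is the sign pattern of the block of $X_t$ with the largest $\ell^1$ norm. The block containing $X_1$ has the correct signs and norm greater than $3Sd_0/4$. Another block can match this norm only if $1-t>\frac12$, and then its signs are correct too. Hence

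$$P\big(y(X_t)\notin X_0\big)\le d_0\vartheta+2de^{-S^2/8}.$$

The mean squared error of $\hat x_0$ is at most $4dS^2$ times this probability, which is at most $e^{-d}$. ∎

### A.2 The tilted bridge of a hard instance

**Lemma 2.** *On every connected instance:*

*(a) $\operatorname{osc}b^*\le B+1$, and the potentials can be normalized so that $\mathbb E(a^*)^2+\mathbb E(b^*)^2\le8B^2$.*

*(b) $q(x,y)\le m$ whenever $y\in x$. The quantities $\pi(X_1\notin X_0)$, $\pi^r(X_1\notin X_0)$ and $\mathbb E_P(q-m)_+^2$ are at most $e^{-S^2}$.*

*(c) $\mathbb E_P(\log q)^2\le3w+\kappa B^2$ and $\mathbb E_P|\log q|\le1.6w+\kappa B$.*

*Proof.* **Without sign flips.** First take $\vartheta=0$. We look for a potential $b^\circ$ that depends only on the level, with increments $g_i=b^\circ_{i+1}-b^\circ_i\in[0,\log2m]$.

Tilting by $b^\circ$ must increase the mass of the levels above $i$ by $\delta\gamma_i$, where $\gamma_i=\min(i,L-i)/L$. The steps between levels $i$ and $i+1$ contribute $\delta\psi(g_i)$, where

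$$\psi(g)=\frac{e^g}{m-1+e^g}-\frac{e^{-g}}{m-1+e^{-g}}.$$

The jumps across this cut have mass at most $2\kappa\gamma_i$, and each sends up an extra fraction between $0$ and $\frac12$ of its mass. Their contribution is thus a continuous function $J_i(g)\in[0,\kappa\gamma_i]$.

The function $\psi$ is strictly increasing, with $\psi(0)=0$ and $\psi(\log2m)\ge\frac12$. Since $\kappa\le\delta$, the map
$$g\mapsto\big(\psi^{-1}(\gamma_i-J_i(g)/\delta)\big)_{i<L}$$
sends $[0,\log2m]^{L-1}$ continuously to itself. Brouwer's theorem gives a fixed point.

The resulting $b^\circ$ has $\operatorname{osc}b^\circ\le B$ and gives every level the right mass. By exchangeability and the lift structure, all vertices of a level receive the same mass. So the tilted marginal is $p_1^r$.

On members, the likelihood ratio is
$$q^\circ(x,y)=\frac{me^{b^\circ(y)}}{\sum_{y'\in x}e^{b^\circ(y')}}\le \frac m{1+e^{-B}}.$$
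On a flat edge $\log q^\circ=0$, and on a jump $|\log q^\circ|\le B$. On a step, $|\log q^\circ|$ is at most $\log2m$ for the moved member and at most $\log3$ for the others. Its conditional second moment on a step is therefore at most $\log^2(2m)/m+\log^23\le2.3$.

**With sign flips.** The potential $b^*$ minimizes the convex function
$$\Phi(b)=\mathbb E_{p_0}\log\sum_y\pi(y\mid X_0)e^{b(y)}-\mathbb E_{p_1^r}b.$$
Its gradient is the terminal marginal of the tilt by $b$, minus $p_1^r$. The tilt by $b$ gives non-members probability at most $e^{\operatorname{osc}b}d_0\vartheta$. Conditioned on members, it equals the tilt without flips. Hence $\|\nabla\Phi(b^\circ)\|_1\le2e^Bd_0\vartheta$.

Let $\operatorname{osc}h=1$ and $0\le s\le1$. By connectivity, some edge has two members whose $h$-values differ by at least $1/|\mathcal Y|$. This edge has mass at least $|\mathcal Y|^{-2}$. Under the tilt by $b^\circ+sh$, each of its members has conditional probability at least $e^{-B-1}/(2m)$. The second derivative of $s\mapsto\Phi(b^\circ+sh)$ is the mean conditional variance of $h$, so it is at least $e^{-B-1}/(4m|\mathcal Y|^4)$.

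Since $\vartheta\le e^{-2S^2}$, the first derivative is positive at $s=e^{-S^2}$. This holds for every such $h$, so convexity gives $\operatorname{osc}(b^*-b^\circ)\le e^{-S^2}$.

Normalize $b^*$ to take values in $[0,B+1]$. Then $a^*$ takes values in $[-B-1,0]$, which proves (a). On members we have $|\log q-\log q^\circ|\le2e^{-S^2}$. Non-members have $\pi$-probability at most $d_0\vartheta$ and satisfy $|\log q|\le B+1$. Parts (b) and (c) now follow from the bounds on $q^\circ$. ∎

### A.3 A sampler cannot find the higher member

Put $f(y)=\min(\mathrm{level}(y),L/4)$ on $\mathcal Y$, and $f=0$ elsewhere. Let $\bar f(x)$ be the average of $f$ over the members of $x$. Let $\mathcal G$ be the set of edges whose levels are at most $L/4$, are not all equal, and differ by at most one. Then $p_0(\mathcal G)\le(w+\kappa)/4\le w/2$. Define

$$\xi(x,y)=\mathbf 1\{x\in\mathcal G,\ y\in x\}\,\big(f(y)-\bar f(x)\big)\in[-1,1].$$

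**Lemma 3.** *Fix an algorithm without advice that makes at most $N$ queries. Run it $t_*$ times, with independent inputs and coins, on one random instance that is not conditioned to be connected. If $\xi_i$ is the value of $\xi$ in run $i$, then $\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]\le2\varepsilon_0$.*

*Proof.* **Step 1: reduction to a tree.** Expose the entries of the permutations and naming bijections only when they are needed, and condition on the earlier runs. Generate each new entry by a uniform draw from its full range, redrawing if the value is already used.

Call a draw a *collision* if it produces a vertex, edge or name that has appeared before in an exposure or a query. This includes the draws of the input edge and of edge queries. At most $M_*$ objects ever appear. There are at most $M_*$ first draws, each from a range of size at least $n$. So the current run has a collision with probability at most $M_*^2/n\le\varepsilon_0/4$.

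The *input tree* consists of the input edge, its members, and, recursively, the edges and vertices returned by star queries at its vertices. Until a collision occurs, it is a tree and is disjoint from everything else that has been exposed.

Up to that time, the run coincides with the following process.

- The input pattern has law $\Gamma$, and tree vertices have independent uniform names.
- The first query at a tree vertex creates $\Delta-1$ child edges, each with $m-1$ new vertices. A uniform bijection, independent of the names, matches these edges to the remaining base edges at that vertex.
- Queries outside the tree are answered from the earlier runs and from separate randomness.

If names coincide in this process, we use the first vertex with the queried name.

The base edge of a child matters only when one of its new vertices is first queried. At that time it is uniform among all but at most $N$ of the $\Delta$ base edges at the parent vertex. We may therefore generate its pattern by an independent instruction, at a total coupling cost of $N^2/\Delta\le\varepsilon_0/4$. Call the result the *ideal process*. Passing to it changes $\mathbb E\xi$ by at most $\varepsilon_0$.

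**Step 2: masking.** Call an instruction *loud* if it is a jump with $I'>L/4$, and *quiet* otherwise. Attach three independent variables to every potential child edge: a loud/quiet flag, an instruction conditioned to be loud, and an instruction conditioned to be quiet. The flag selects which instruction is used.

Call the members of the input edge *hidden*. The new vertices of a child edge of a hidden vertex are also hidden, except for those in the set $U$ of a loud instruction. No other vertex is hidden. The *masked process* is the ideal process modified so that every hidden vertex reports the reward $\log(1-\delta)$.

Let $\mathcal T$ be generated by all the randomness except the input pattern and the quiet instructions on child edges of hidden vertices. The hidden set is determined by the flags and the loud instructions. Given $\mathcal T$, the excluded variables are therefore independent and have their original laws.

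The level of a non-hidden tree vertex is determined by the level $I'$ of a loud jump and by instructions on child edges of non-hidden vertices. Hence the whole masked run, including its queries and its output, is $\mathcal T$-measurable. The input pattern is exchangeable given $\mathcal T$ and the event $\mathcal G$. It follows that $\mathbb E\xi=0$ in the masked process.

**Step 3: the mask is rarely noticed.** The ideal and masked runs agree unless the masked run queries a hidden vertex of level greater than $L/2$. Condition on $\mathcal T$ and on an input pattern in $\mathcal G$, and fix a queried hidden vertex.

The levels along the path to this vertex form a Markov chain that starts at or below $L/4$. Across a loud edge the chain stays where it is. Across a quiet edge it makes a clipped $\pm1$ step with probability $\alpha$, resets to a uniform level in $[L/4]$ with probability $\beta$, and otherwise stays. Here

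$$\alpha=\frac{2w/m}{1-3\kappa/4},\qquad \beta=\frac{\kappa/4}{1-3\kappa/4}\cdot\frac{m/2}{m-1}\ \ge\ 2\alpha\lambda^2 .$$

Let $W(\ell)=\cosh(\lambda(\ell-\frac12))$. Since $W(0)=W(1)$ and $\lambda\le1$, a clipped step multiplies the expectation of $W$ by at most $\cosh\lambda\le1+\lambda^2$. So a quiet transition from $\ell$ to $\ell'$ satisfies

$$\mathbb EW(\ell')\le(1-\beta/2)W(\ell)+\beta W(L/4).$$

By induction, $\mathbb EW\le2W(L/4)$ at every depth. By Markov's inequality, the vertex has level greater than $L/2$ with probability at most $4e^{-\lambda L/4}$.

A union bound over the queries shows that, given $\mathcal G$, the two runs differ with probability at most $4Ne^{-\lambda L/4}\le2^{-12}$. Thus $\mathbb E\xi\le2\cdot2^{-12}\cdot w/2\le\varepsilon_0$ in the ideal process. Adding the error from Step 1 proves the lemma. ∎

**Proposition 1.** *For every assisted sampler of size $N$ there is a connected instance on which*
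$$H^2(Q,\pi^r)\ge2^{-20}w\qquad\text{and}\qquad \mathrm{TV}(Q_1,p_1^r)+Q(X_1\notin X_0)\ge\delta/32 .$$

*Proof.* We remove the advice by a multi-instance argument of the kind used by Chung et al. (2020). Let $\mu(\mathcal I,\mathsf a)$ be the mean of $\xi$ on instance $\mathcal I$ with advice $\mathsf a$. By Lemmas 1 and 3, for each fixed $\mathsf a$,

$$\mathbb E_{\mathcal I}\big(1+\mu(\mathcal I,\mathsf a)\big)^{t_*}=\mathbb E\prod_{i\le t_*}(1+\xi_i)\le(1+2\varepsilon_0)^{t_*}.$$

Suppose that every connected instance had advice with $\mu>4\varepsilon_0$. Summing over $\mathsf a$ would give $\frac12(1+4\varepsilon_0)^{t_*}\le2^N(1+2\varepsilon_0)^{t_*}$. This is false, because
$$\Big(\frac{1+4\varepsilon_0}{1+2\varepsilon_0}\Big)^{t_*}\ge(1+\varepsilon_0)^{t_*}\ge2^{N+2}.$$
Fix a connected instance on which $\mathbb E_Q\xi\le4\varepsilon_0$.

For $y\in x$ we have $f(y)-\bar f(x)=\xi(x,y)$, unless the levels of $x$ differ by at least two. Such edges have mass at most $\kappa$, and $\kappa L/4\le4\varepsilon_0$. Also $\mathbb E_{p_0}\bar f=\mathbb E_{p_1}f$. So every law $Q'$ with first marginal $p_0$ satisfies

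$$\big|\mathbb E_{Q_1'}f-\mathbb E_{p_1}f-\mathbb E_{Q'}\xi\big|\le4\varepsilon_0+\tfrac L4\,Q'(X_1\notin X_0).\tag5$$

On the other hand,

$$\mathbb E_{p_1^r}f-\mathbb E_{p_1}f=\sum_{i<L/4}\frac{\delta i}L=\frac{\delta(L-4)}{32}\ge16\varepsilon_0.\tag6$$

Taking $Q'=\pi^r$ and using Lemma 2(b) gives $\mathbb E_{\pi^r}\xi\ge8\varepsilon_0$. By the Cauchy–Schwarz inequality,

$$\frac w{512}\le\mathbb E_{\pi^r}\xi-\mathbb E_Q\xi\le\sqrt{2H^2(Q,\pi^r)}\,\sqrt{4p_0(\mathcal G)}\le2\sqrt w\,H(Q,\pi^r).$$

This is the first claim. Taking $Q'=Q$ in (5), and using (6) and $0\le f\le L/4$, gives
$$\tfrac L4\,\mathrm{TV}(Q_1,p_1^r)\ge8\varepsilon_0-\tfrac L4\,Q(X_1\notin X_0).$$
Since $32\varepsilon_0/L=\delta/32$, this is the second claim. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $m=2$ and $w=\frac12$, and let $L\to\infty$. Then $\lambda L=\sqrt{L/2048}$, so (4) gives $d=\Theta(\sqrt L)$ and $N\ge2^{cd}$. For large $L$ we may take $S=d^2$. Part (i) and the bound on $\operatorname{osc}b^*$ follow from $\delta=1/(4L)$ and Lemma 2.

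For the rate we use the argument of Dvurechensky et al. (2018). The Sinkhorn map on terminal potentials is monotone and commutes with adding constants. Its iterates from $b_0=0$ therefore satisfy $\operatorname{osc}(b_k-b^*)\le B+1$.

Put $E_k=\mathrm{KL}(P^r\|P^{(k)})=\Phi(b_k)-\Phi(b^*)$, and let $p_1^{(k)}$ be the terminal marginal of $P^{(k)}$. Convexity gives $E_k\le(B+1)\mathrm{TV}(p_1^{(k)},p_1^r)$. The entropy descent inequality (Kholkin et al., 2026, proof of Theorem 1) states that $E_k-E_{k+1}\ge\mathrm{KL}(p_1^r\|p_1^{(k)})$. Pinsker's inequality then gives $E_k-E_{k+1}\ge2E_k^2/(B+1)^2$, and so $E_k\le(B+1)^2/(2k)$. This proves (ii).

For (iii), apply Proposition 1. If $\mathrm{TV}(Q_1,p_1^r)<\delta/64=\mathrm{TV}(p_1,p_1^r)/32$, then $Q(X_1\notin X_0)\ge\delta/64$. This event has $\pi$-probability at most $e^{-S^2}$. By data processing, $\mathrm{KL}(Q\|\pi)\ge\delta S^2/64-\log2$, which is at least $d$ for large $d$. ∎

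*Proof of Theorem 2.* Assume $\eta\le2^{-22}$ and $V\ge2^{24}\eta$. Let $m$ be the largest even integer at most $C$. Let $w$ be the power of two in $(2^{20}\eta,2^{21}\eta]$, so that $w\le\frac12$ and $V\ge8w$.

As a function of $L$, the quantity $\kappa B^2$ increases to infinity. It is at most $w$ at $L=8$, and it grows by a factor of at most $4$ when $L$ doubles. We can therefore choose $L\ge8$ with $V/8<\kappa B^2\le V/2$.

Lemma 2(b) and (c) give the first two conditions of Assumption 1. For the third, note that $m\le\Lambda$, and that $L>m$ implies $L\le64V/w\le\Lambda$. Hence

$$8B^2\le\frac{4V}\kappa=\frac{512\max(L,m)}w\,V\le\frac\Lambda\eta\,V\le\tau V .$$

Finally,
$$(\lambda L)^2=\frac{m\kappa B^2}{32w\log^2(2m)}\ge\frac{2^{-30}\Lambda}{\log^2(2C)}.$$
Proposition 1 gives error at least $2^{-20}w>\eta$ for every size up to $2^{-14}e^{\lambda L/4}$. The bounds on the dimension and radius follow from (4) and $\max(L,m)\le\Lambda$, taking $S^2=K(d+B)$. ∎

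### A.5 Proof of Theorem 3

We use the notation of §4. Put $z^*=(a^*,b^*)$ and $\|z\|_M^2=\langle z,Mz\rangle$. Assumption 1 gives

$$\|z^*\|_M^2\le2V,\qquad \mathbb E_\pi(q-C)_+^2\le2C\varepsilon,\qquad \|q\|_{L^2(\pi)}\le\sqrt C+\sqrt{2C\varepsilon}\le2\sqrt C .$$

Since $0\le F''\le C$, the function $\Psi$ is convex and $C$-smooth in $\|\cdot\|_M$.

**Step 1: the objective controls the error.** Let $\phi$ be the convex conjugate of $F$. It equals $s\log s-s$ on $(0,C]$, and $\phi''(s)=1/\min(s,C)$. Because $A^*q=\omega$,

$$\operatorname{gap}(z):=\Psi(z)+\mathbb E_\pi\phi(q)=\mathbb E_\pi\big[F(Az)+\phi(q)-q\,Az\big].$$

The integrand is the Bregman divergence of $\phi$ between $q$ and $s=F'(Az)$. Since $\phi''(s)\ge1/s$, it is at least $q\log(q/s)-q+s\ge(\sqrt q-\sqrt s)^2$. We also have $F\le\exp$ and $\phi(s)\le s\log s-s+(s-C)_+^2/(2C)$. Therefore

$$\mathbb E_\pi\big(\sqrt{F'(Az)}-\sqrt q\big)^2\le\operatorname{gap}(z),\qquad \operatorname{gap}(z^*)\le\varepsilon.\tag7$$

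**Step 2: the normalizer.** By (1) and Jensen's inequality, $\mathbb E_{p_1}(e^r/Z)^2\le4C$. By Chebyshev's inequality, $|Z/\hat Z-1|\le\varepsilon/(4k\sqrt{\tau C})$ with probability at least $1-\varepsilon$. Condition on such a value of $\hat Z$. Then

$$\|\hat\omega-\omega\|\le\frac{\varepsilon}{2k\sqrt\tau},\qquad \|\hat\omega\|^2\le10C .$$

**Step 3: the recursion.** Define $G_j(s)$ to be the *mean* of $\mathbf{Grad}(j,s)$, and define the iterates by (3). With this definition $\mathbf{Eval}$ is unbiased. Put

$$\alpha_j=\frac{j(j+1)}2,\qquad R_j=\|v_j-z^*\|_M,\qquad \bar R^2=\frac{3\alpha_k\varepsilon}C,\qquad \sigma=\frac{\varepsilon}{2Ck}.$$

The choice of $k$ gives $CR_0^2\le\alpha_k\varepsilon$, so $R_0\le\bar R\le k$. We prove by induction on $j\le k$ that

$$R_i\le\bar R\ \ (i\le j),\qquad \int_{\mathcal S}\operatorname{Var}\mathbf{Grad}(i,\cdot)\le\frac{100\tau^2C^2k^2}n\ \ (i<j).\tag8$$

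Assume (8) for some $j<k$. The iterate $u_j$ is a convex combination of $v_0,\dots,v_j$. So $\|u_j\|_M\le2k$, and its coefficients in the $G_i$ have absolute sum at most $k^2$. By (8) and the choice of $n$, we get $\int\operatorname{Var}\mathbf{Eval}(u_j,\cdot)\le\sigma^2$.

Let $\hat g=\mathbf{Eval}(u_j,X_0)+\mathbf{Eval}(u_j,X_1)$ with $(X_0,X_1)\sim\pi$. The two evaluation errors are conditionally independent and centred, so $\mathbb E(\hat g-Au_j)^2\le\sigma^2$. Since $0\le F'(g)\le1+C|g|$, we also have $\mathbb EF'(\hat g)^2\le16C^2k^2$.

The operator $T$ preserves $p_0+p_1$. Hence one repetition in $\mathbf{Grad}(j,\cdot)$ has integrated second moment at most
$$2\tau^2(32C^2k^2+10C)\le100\tau^2C^2k^2.$$
This proves the variance bound in (8) for $i=j$.

By (2), $G_j=M^{-1}(A^*\bar F-\hat\omega)$, where $\bar F=\mathbb E[F'(\hat g)\mid X_0,X_1]$. Let $e_j$ be $G_j$ minus the gradient of $\Psi$ at $u_j$ in the $M$-inner product. Since $AM^{-1}A^*\preceq I$ and $M^{-1}\preceq\tau I$,

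$$\|e_j\|_M\le\|\bar F-F'(Au_j)\|_{L^2(\pi)}+\sqrt\tau\,\|\hat\omega-\omega\|\le C\sigma+\frac\varepsilon{2k}=\frac\varepsilon k .$$

Put $D_j=\Psi(z_j)-\Psi(z^*)$. By (7), $D_j\ge-\varepsilon$. Smoothness at $u_j$ and convexity give

$$D_{j+1}\le(1-\theta_j)D_j+\theta_j\langle G_j-e_j,\,v_{j+1}-z^*\rangle_M+\tfrac C2\theta_j^2\|v_{j+1}-v_j\|_M^2 .$$

Multiply by $\alpha_{j+1}$, and use $(j+1)G_j=2C(v_j-v_{j+1})$ and $\alpha_{j+1}\theta_j^2\le2$. This yields

$$\alpha_{j+1}D_{j+1}+CR_{j+1}^2\le\alpha_jD_j+CR_j^2+(j+1)\|e_j\|_MR_{j+1}.$$

Summing over the steps so far, and using $\bar R\le k$, we obtain

$$\alpha_{j+1}D_{j+1}+CR_{j+1}^2\le\alpha_k\varepsilon+\alpha_k\varepsilon\max_{i\le j+1}R_i/\bar R.\tag9$$

If $R_{j+1}>\bar R$, then (9) and $D_{j+1}\ge-\varepsilon$ give $CR_{j+1}^2\le3\alpha_k\varepsilon R_{j+1}/\bar R=C\bar RR_{j+1}$, a contradiction. This completes the induction.

At $j+1=k$, inequality (9) gives $D_k\le2\varepsilon$, so $\operatorname{gap}(z_k)\le3\varepsilon$. As above, $\int\operatorname{Var}\mathbf{Eval}(z_k,\cdot)\le\sigma^2$.

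**Step 4: rejection sampling.** A proposal $y$ is accepted with probability $\bar s(x,y)/C$, where $\bar s$ is the mean of $\min(e^{\hat g},C)$ and $\hat g$ now estimates $Az_k$. Put $s=\min(F'(Az_k),C)=\min(e^{Az_k},C)$.

The map $g\mapsto\min(e^{g/2},\sqrt C)$ is $\frac12\sqrt C$-Lipschitz, and $t\mapsto(\sqrt t-\sqrt s)^2$ is convex. These facts give the first bound below. The second follows from (7), and the third from the coverage condition:

$$\mathbb E_\pi(\sqrt{\bar s}-\sqrt s)^2\le\frac\varepsilon4,\qquad \mathbb E_\pi\big(\sqrt s-\sqrt{\min(q,C)}\big)^2\le3\varepsilon,\qquad \mathbb E_\pi(\sqrt q-\sqrt C)_+^2\le\frac\varepsilon2 .$$

Let $h(x)$ be the distance between $\sqrt{\bar s}$ and $\sqrt q$ in $L^2(\pi(\cdot\mid x))$. The triangle inequality gives $\mathbb E_{p_0}h^2\le9\varepsilon$.

Suppose $h(x)\le\frac12$. Since $\sqrt q$ is a unit vector in $L^2(\pi(\cdot\mid x))$, we have $\int\bar s\,d\pi(\cdot\mid x)\ge\frac14$. So all trials fail with probability at most $\varepsilon$. The sine of the angle between $\sqrt{\bar s}$ and $\sqrt q$ is at most $h(x)$. The Hellinger affinity between the output law and $\pi^r(\cdot\mid x)$ is therefore at least

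$$\sqrt{(1-\varepsilon)(1-h(x)^2)}\ge1-\varepsilon-h(x)^2.$$

If $h(x)>\frac12$, the conditional error is at most $1\le4h(x)^2$. Averaging over $x$ gives error at most $37\varepsilon$. By convexity of $H^2$, removing the conditioning on $\hat Z$ gives error at most $38\varepsilon$.

**Step 5: the number of calls.** Let $N_j$ bound the expected cost of $\mathbf{Grad}(j,\cdot)$. We may take $N_j=n(\tau+2+2\sum_{i<j}N_i)$, which gives
$$\sum_{j<k}N_j\le(\tau+2)(2n+1)^k.$$
We have $k=O(\sqrt\Lambda)$ and $C\le\Lambda$, so the expected total cost is at most $(\tau\Lambda/\eta)^{O(\sqrt\Lambda)}$.

Stop the algorithm, with an arbitrary output, when it reaches $1/\varepsilon$ times this bound. By Markov's inequality, this changes $Q$ by at most $\varepsilon$ in total variation. Since $H^2\le\mathrm{TV}$ and $H$ is a metric, the final error is at most $(\sqrt{38}+1)^2\varepsilon<\eta$. ∎
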